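# Memory Is Additive for Every Algorithm: An Instance-wise Equivalence for Linear Bandits with Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear bandit with memory, each round's feature vector is a known function of the last $M+1$ actions. Liu and Jia (2026) showed that one optimistic algorithm pays only an additive price for this memory in its worst-case regret bound. We prove that additivity holds for every algorithm and every instance. To each memory map we attach a *steady-state bandit*, which has no state and allows free switching between periodic action sequences. Under Gaussian noise, any policy for either problem can be converted into a policy for the other. For all reward parameters simultaneously, the conversion increases expected regret by at most a factor $1+\epsilon$ and an additive $O(\epsilon^{-2}d(M+1)\Delta\log T)$. Here $d$ is the dimension, $\Delta$ the range of mean rewards, and $T$ the horizon. The order $dM\log T$ is optimal. In particular, every Gaussian linear bandit algorithm can be simulated exactly with $O(\epsilon^{-2}d\log T)$ expected changes of action. We extend the equivalence to all finite communicating Markov decision processes with known transitions, extend the upper bound to sub-Gaussian noise, and show that it fails for logistic rewards.

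## 1. Introduction

Linear bandits with memory (LBM) were introduced by Clerici et al. (2023) to model systems in which recent decisions change current rewards, such as recommendation with satiation or caching with a retention window. The first regret bounds grew with the product of powers of the memory length $M$ and the horizon $T$ (Clerici et al. 2023, Ann et al. 2026). Liu and Jia (2026) removed this coupling. Their algorithm has regret $\widetilde O(dM+d\sqrt T)$, and they proved a matching lower bound for a worst-case memory map.

That result determines the regret on the hardest instances, where $d\sqrt T$ is unavoidable even without memory. It does not determine the cost of memory in a given problem. Much of linear bandit theory concerns doing better than $d\sqrt T$, by exploiting sparsity, large gaps, a prior, or the geometry of the action set. Other work concerns algorithms that are cheaper to run than optimism. In principle, memory could destroy any of these gains.

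There are two obstacles to ruling this out. First, a good algorithm may change its action in every round, and each change can cost $M$ rounds of transient reward. Optimistic algorithms tolerate being frozen between rare updates, but an arbitrary algorithm need not. Second, the classical remedy of pulling arms in bulk and queueing their rewards needs one queue per arm. The natural arms of LBM are periodic action sequences. There are infinitely many, and an algorithm may never request the same one twice. This leads to the following question.

> *Is every regret guarantee that is achievable without transients also achievable with memory, on the same instance, at an additive cost?*

We show that the answer is yes, and that the converse also holds.

- **We give a black-box simulation, Algorithm 1, in Section 3.** It stores observations in one $d$-dimensional Gaussian statistic, which we call the bank. From the bank it produces exactly distributed feedback for decisions that were never played. Rare random excursions keep the bank supplied.

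- **We prove an instance-wise equivalence in Section 4.** Theorems 1 and 2 convert policies in both directions between LBM and its steady-state bandit. They determine the minimax regret of every parameter set, and the Bayes regret of every bounded prior, in terms of a problem without memory. Theorem 3 shows that the additive term is optimal, including its logarithm. As special cases, we obtain a rarely switching version of every linear bandit algorithm, and an LBM algorithm that needs only a planner for known rewards.

- **We examine the scope of the equivalence in Section 5.** It holds for stochastic known dynamics, with the diameter in place of $M$ (Theorem 4). The upper bound holds for sub-Gaussian noise at a polylogarithmic cost (Theorem 5). It fails for logistic rewards (Proposition 1).

**Table 1.** Regret guarantees for LBM with $M\ge1$ and all scale parameters of order one. $\overline{\mathrm{Reg}}$ denotes regret in the steady-state bandit.

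| Result | Scope | Guarantee |
|---|---|---|
| Clerici et al. (2023) | one algorithm | $\mathrm{Reg}=\widetilde O(\sqrt{dM}\,T^{3/4})$ |
| Ann et al. (2026) | one algorithm | $\mathrm{Reg}=\widetilde O(\sqrt{dMT}+d\sqrt T)$ |
| Liu and Jia (2026) | one algorithm | $\mathrm{Reg}=\widetilde O(dM+d\sqrt T)$ |
| **Theorem 1** | every policy and parameter | $\mathrm{Reg}\le(1+\epsilon)\overline{\mathrm{Reg}}+O(\epsilon^{-2}dM\log T)$ |
| **Theorem 2** | every policy and parameter | $\overline{\mathrm{Reg}}\le(1+\epsilon)\mathrm{Reg}+O(\epsilon^{-1}dM\log T)$ |
| **Theorem 3** | any constant in place of $1+\epsilon$ | additive $\Omega(dM\log T)$ is necessary |

## 2. Problem Setup

The learner has an action set $\mathcal A$, a memory length $M\ge0$, and a fixed initial memory $(a_{1-M},\dots,a_0)$. In round $t$ it chooses $a_t\in\mathcal A$, which completes the *window* $w_t=(a_{t-M},\dots,a_t)$. It then observes
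$$
y_t=r(w_t)+\xi_t,\qquad r(w)=\phi(w)^\top\theta .
$$
The bounded feature map $\phi:\mathcal A^{M+1}\to\mathbb R^d$ is known, and $\theta\in\mathbb R^d$ is unknown. The model of Liu and Jia (2026) has $\phi(s,a)=A(s)^\top a$, with $\|a\|_2\le1$, $\|A(s)\|_{\rm op}\le R$ and $\|\theta\|_2\le S$. Until Section 5.2, the $\xi_t$ are independent $N(0,\sigma^2)$ variables with known $\sigma>0$.

Let $\Delta=\sup_w r(w)-\inf_w r(w)$, which is at most $2RS$ in that model. Let $\mathrm{OPT}_T$ be the supremum of $\sum_{t\le T}r(w_t)$ over action sequences. The regret of a possibly randomized policy $\pi$ is
$$
\mathrm{Reg}_T(\pi,\theta)=\mathrm{OPT}_T-\mathbb E\sum_{t=1}^Tr(w_t).
$$

**The steady-state bandit.** A *cycle* is a periodic action sequence. It induces the empirical distribution of its windows over one period. A *steady state* $\nu$ is a finite mixture of such distributions. Write $\nu(f)=\sum_w\nu(w)f(w)$ and
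$$
\bar\phi_\nu=\nu(\phi),\qquad \Sigma_\nu=\nu(\phi\phi^\top),\qquad g=\sup_\nu\nu(r).
$$
In round $t$ of the steady-state bandit, the learner chooses any steady state $\nu_t$ and observes
$$
z_t\sim N(\Sigma_{\nu_t}\theta,\ \sigma^2\Sigma_{\nu_t}).
$$
This is the sufficient statistic obtained by dividing one round among the windows in proportions $\nu_t$, so that $w$ is observed with variance $\sigma^2/\nu_t(w)$. The problem has no state and no switching cost. The regret of a steady-state policy $\bar\pi$ is
$$
\overline{\mathrm{Reg}}_T(\bar\pi,\theta)=\mathbb E\sum_{t=1}^T\big(g-\nu_t(r)\big).
$$
For a parameter set $\Theta$, let $\mathrm{Reg}^\star_T(\Theta)$ and $\overline{\mathrm{Reg}}^\star_T(\Theta)$ denote the two minimax regrets. Throughout, $T\ge2$, and $C$ denotes a universal constant.

**Remark 1 (Ordinary linear bandit algorithms).** Since $\bar\phi_\nu\bar\phi_\nu^\top\preceq\Sigma_\nu$, the learner can form
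$$
y=\bar\phi_\nu^\top\Sigma_\nu^{+}z+N\big(0,\sigma^2(1-\bar\phi_\nu^\top\Sigma_\nu^{+}\bar\phi_\nu)\big)\sim N(\bar\phi_\nu^\top\theta,\sigma^2).
$$
Hence every ordinary linear bandit algorithm on the action set $\{\bar\phi_\nu\}$ is a steady-state policy.

The pair $(z,y)$ is exactly the observation for the features $(\phi,1)$ and the parameter $(\theta,0)$. So appending a constant coordinate changes neither problem. At the cost of increasing $d$ by at most one, we assume that the features span $\mathbb R^d$ and that some vector $\iota$ satisfies $\iota^\top\phi(w)=1$ for every $w$.

## 3. Black-Box Algorithm Design

Algorithm 1 runs a given steady-state policy $\bar\pi$ on simulated feedback. Most requests of $\bar\pi$ are answered without playing any action. To *visit* a run of consecutive windows means to spend $M$ rounds setting up the memory and then play the run. We call each such visit a *trip*. Rewards from the set-up rounds are discarded.

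**Algorithm 1 (Simulation by banked excursions)**

> **Input:** a steady-state policy $\bar\pi$ and $\epsilon\in(0,1]$. Set $\eta=\epsilon/7$.
>
> **Initialize:** visit the windows $w^1,\dots,w^d$ defined below, and deposit their rewards.
>
> **For** $k=1,2,\dots$, with $\ell(w)=\phi(w)^\top B^{-1}\phi(w)$:
>
> 1. Receive the request $\nu_k$ from $\bar\pi$.
> 2. *(Top-up.)* While some $w$ in the support of $\nu_k$ has $\ell(w)>\eta/2$, visit $w$ and deposit its reward.
> 3. Freeze $\ell$ and put $q=\ell/\eta$. Draw a cycle from the mixture $\nu_k$ and a uniform phase. Let $(W_i)_{i\in\mathbb Z}$ be the resulting windows.
> 4. *(Excursion.)* With probability $(1+\epsilon)q(W_0)$, do the following. Mark each $i\ge1$ independently with probability $q(W_i)$, and let $\tau$ be the first marked index. Visit $W_0,\dots,W_{\tau-1}$ in one trip and deposit their rewards.
> 5. Withdraw $\Sigma_{\nu_k}$ and give the output to $\bar\pi$.

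**The bank.** The bank is a pair $(B,b)$, initially zero. A *deposit* of a fresh observation $z\sim N(X\theta,\sigma^2X)$ adds $(X,z)$ to it. For a reward $y$ at a window $w$, we use $X=\phi(w)\phi(w)^\top$ and $z=\phi(w)y$. A *withdrawal* of a matrix $0\preceq X\prec B$ outputs
$$
z=XB^{-1}b+\sigma\zeta,\qquad \zeta\sim N(0,\,X-XB^{-1}X),
\tag{1}
$$
and subtracts $(X,z)$ from the bank. This is the standard splitting of a Gaussian observation into independent parts (Rasines and Young 2023, Neufeld et al. 2024). The algorithm uses $b$ only through (1).

**Initialization.** Choose $w^1,\dots,w^d$ so that $|\det(\phi(w^1),\dots,\phi(w^d))|$ is at least half of its supremum, as in Awerbuch and Kleinberg (2008). By Cramer's rule, every feature is a combination of these $d$ features with coefficients in $[-2,2]$. Hence the initial matrix $B_0=\sum_i\phi(w^i)\phi(w^i)^\top$ satisfies
$$
\phi(w)^\top B_0^{-1}\phi(w)\le4d\quad\text{for all }w.
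\tag{2}
$$

**Excursions.** The leverage $\ell(w)$ measures how much of the bank one observation at $w$ uses. Suppose the request is a constant action. Then an excursion has mean length $\eta/\ell$ and is taken with probability $(1+\epsilon)\ell/\eta$. So $1+\epsilon$ observations are bought on average for each one consumed, and purchases become longer and rarer as the bank grows. On a general cycle, the same function $q$ governs starting and stopping. This keeps the purchases unbiased, even when the period is far longer than the horizon.

## 4. Theoretical Guarantee

### 4.1 Upper Bound

The first lemma relates the two benchmarks. It is a pathwise form of the finite-memory span bound of Liu and Jia (2026).

**Lemma 1 (Closing a path).** *Any consecutive windows $w_1,\dots,w_n$ satisfy $\sum_i(g-r(w_i))\ge-M\Delta$. Moreover, $|\mathrm{OPT}_T-Tg|\le M\Delta$.*

The next lemma shows that the simulation is exact. By *coins* we mean all randomness other than the observation noise and the vectors $\zeta$ in (1).

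**Lemma 2 (Exact simulation).** *Suppose each bank operation is chosen as a function of the coins and the earlier withdrawal outputs. Given these, $b\sim N(B\theta,\sigma^2B)$, and a withdrawal of $X$ has output distribution $N(X\theta,\sigma^2X)$.*

Thus the requests $\nu_1,\nu_2,\dots$ have exactly the law they have in the steady-state bandit. It remains to control what the algorithm plays and how many trips it makes.

**Lemma 3 (Unbiased excursions).** *Condition on the past at Step 3 of iteration $k$. Let $Z_f=\sum_{i<\tau}f(W_i)$ if an excursion is taken, and $Z_f=0$ otherwise. Then $\mathbb EZ_f=(1+\epsilon)\nu_k(f)$ for every $f$, and $\mathbb EZ_\ell^2\le3\eta\,\mathbb EZ_\ell$.*

**Lemma 4 (Few trips).** *Every withdrawal in Algorithm 1 is feasible. The expected number $K$ of top-ups and excursions in the first $T$ iterations satisfies*
$$
K\le56\,\epsilon^{-2}d\log\big(1+8T+224\,\epsilon^{-2}d\big).
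$$

The proof of Lemma 4 tracks $\log\det B$, where $B$ is the information bought but not yet used. The surplus rate $\epsilon$ outweighs the concavity loss from buying in bulk. As a result, the potential gains at least $\epsilon^2/28$ per trip on average, while its total gain is $O(d\log T)$.

**Theorem 1 (From steady states to memory).** *For every steady-state policy $\bar\pi$ and every $\epsilon\in(0,1]$, the policy $\pi$ given by Algorithm 1 satisfies, for all $\theta$ and all $T$,*
$$
\mathrm{Reg}_T(\pi,\theta)\le(1+\epsilon)\,\overline{\mathrm{Reg}}_T(\bar\pi,\theta)+C\epsilon^{-2}d(M+1)\Delta\log T .
$$

The theorem makes no assumption on $\bar\pi$, and the conversion does not use $T$, $R$, $S$ or $\Delta$. By Remark 1, the expected-regret form of the bound of Liu and Jia (2026) follows from its special case $M=0$. Other guarantees transfer in the same way. For example, at unit scale, the sparse algorithm of Abbasi-Yadkori et al. (2012) gives regret $\widetilde O(\sqrt{sdT}+d(M+1))$ for $s$-sparse parameters.

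To our knowledge, the result is new even without memory.

**Corollary 1 (Every algorithm can switch rarely).** *Consider any algorithm for a Gaussian linear bandit on a bounded subset of $\mathbb R^d$. There is another algorithm that changes its action at most $C\epsilon^{-2}d\log T$ times in expectation. At every $\theta$, its regret is at most $1+\epsilon$ times the original regret, plus $C\epsilon^{-2}d\Delta\log T$.*

The algorithms in Table 1 plan with a nonlinear confidence bonus. Ann et al. (2026) ask for more practical oracles, and the linearized planners of Liu and Jia (2026) lose a factor $\sqrt d$. Theorem 1 lets us use the recent oracle-efficient algorithm of Gopalan (2026) instead.

**Corollary 2 (Learning from a planner).** *Let $\mathcal A$ be finite, $\|\phi\|_2\le R$ and $\|\theta\|_2\le S$. Suppose a planner returns an optimal cycle for any given parameter. Then there is a policy with at most $T$ planner calls and regret*
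$$
O\big((\sigma+RS)d\sqrt T+dRS(M+1)\log T\big).
$$
*Its other expected work is polynomial in $d$, $M$, $T$ and the periods of the returned cycles.*

### 4.2 Lower Bound

Memory also gives no real advantage over the steady-state bandit. Consequently, every lower bound for that bandit applies to LBM with the same memory map.

**Theorem 2 (From memory to steady states).** *For every LBM policy $\pi$, horizon $T$ and $\epsilon\in(0,1]$, there is a steady-state policy $\bar\pi$ such that, for all $\theta$,*
$$
\overline{\mathrm{Reg}}_T(\bar\pi,\theta)\le(1+\epsilon)\,\mathrm{Reg}_T(\pi,\theta)+C\epsilon^{-1}d(M+1)\Delta\log T .
$$

**Corollary 3 (Minimax and Bayes regret).** *Let $\Theta$ be any bounded parameter set, and put $\Xi=d(M+1)\log T\cdot\sup_{\theta\in\Theta}\Delta$. Then*
$$
\big|\mathrm{Reg}^\star_T(\Theta)-\overline{\mathrm{Reg}}^\star_T(\Theta)\big|\le C\Big(\Xi+\Xi^{1/3}\,\overline{\mathrm{Reg}}^\star_T(\Theta)^{2/3}\Big).
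$$
*The same bound holds for the optimal Bayes regrets under any prior on $\Theta$.*

For a fixed problem whose steady-state minimax regret grows faster than $\log T$, the ratio of the two minimax regrets therefore tends to one. Transients do not affect even the leading constant.

The additive term in Theorem 1 cannot be improved, even if $1+\epsilon$ is replaced by a large constant.

**Theorem 3 (The additive term is optimal).** *For every $F\ge1$ there is $T_0$ with the following property. Let $T\ge T_0$, $M\ge1$, $d\ge3\log T$ and $dM\le T^{1/4}$. Then there are a finite action set, a matrix-valued memory map and a finite set $\Theta$, with $R,S\le2$ and $\sigma=1$, such that*
$$
\mathrm{Reg}^\star_T(\Theta)\ge F\cdot\overline{\mathrm{Reg}}^\star_T(\Theta)+\frac{dM\log T}{C\log(2F)} .
$$

The hard instance has about $d/2$ cycles of equal mean reward. One of them may carry a faint signal, which indicates that a special cycle is better than all of them. The signal has $\Omega(\log T/\log 2F)$ possible strengths, each with its own deadline for detection. The steady-state learner monitors all cycles for free. The learner with memory must return to a constant fraction of them before each deadline.

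## 5. Extensions

### 5.1 Stochastic Dynamics

Consider a finite Markov decision process (MDP) with a known transition kernel $P$. A window is now a state–action pair $w=(s,a)$. Rewards are as in Section 2, with noise independent of the transitions. Let $D$ be an integer such that every state can be reached from every other in at most $D$ expected steps.

A steady state is now a stationary occupancy measure, meaning a distribution $\nu$ with $\sum_a\nu(s',a)=\sum_w\nu(w)P(s'\mid w)$ for all $s'$. The benchmark $\mathrm{OPT}_T$ is the best expected reward of a policy that knows $\theta$. All other definitions are unchanged.

**Theorem 4 (Known dynamics).** *Let $\epsilon\in(0,1]$.*

*(a) For every steady-state policy $\bar\pi$, there is an MDP policy $\pi$ such that, for all $\theta$ and $T$,*
$$
\mathrm{Reg}_T(\pi,\theta)\le(1+\epsilon)\overline{\mathrm{Reg}}_T(\bar\pi,\theta)+C\epsilon^{-2}d(D+1)\Delta\log T .
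$$

*(b) For every MDP policy $\pi$ and horizon $T$, there is a steady-state policy $\bar\pi$ such that, for all $\theta$,*
$$
\overline{\mathrm{Reg}}_T(\bar\pi,\theta)\le(1+\epsilon)\mathrm{Reg}_T(\pi,\theta)+C\epsilon^{-4}d(D+1)\Delta\log^3T .
$$

Neither bound depends on the number of states or actions. Part (b) needs a further idea, because a random path cannot in general be closed cheaply into a steady state. Its expected visit counts can be closed, but they depend on the unknown $\theta$. We compute them under an estimate built from a second stream of withdrawals, which $\pi$ never sees.

### 5.2 Sub-Gaussian Noise

**Theorem 5 (General noise).** *In LBM, suppose only that each $\xi_t$ is centered and $\sigma$-sub-Gaussian given the past and the current action. For every steady-state policy $\bar\pi$ and horizon $T$, there is a policy $\pi$ such that, for all $\theta$,*
$$
\mathrm{Reg}_T(\pi,\theta)\le C\log^3T\,\Big(\overline{\mathrm{Reg}}_T(\bar\pi,\theta)+d(M+1)\Delta\log T\Big).
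$$

The right-hand side still refers to Gaussian feedback, so $\bar\pi$ needs no robustness to other noise.

### 5.3 Generalized Linear Rewards

For generalized linear rewards, Liu and Jia (2026) obtain an additive memory cost together with a curvature term. Without such a term, memory can multiply the regret.

**Proposition 1 (Logistic rewards).** *Let $M\ge1$, $N\ge3$ and $T=NM$. There is a logistic bandit with memory in dimension $3$, with $N$ possible parameters, whose minimax regret is at least $(N-1)M/2-1$. A learner that may sample any constant window in each round has regret at most $N$ at every parameter.*

When $N=M=\sqrt T$, the regret with memory is $\Omega(T)$. An analogue of Theorem 1 would give $O(\sqrt T\log T)$.

## 6. Conclusion

A Gaussian linear bandit with known memory, or with known communicating dynamics, is equivalent to its steady-state bandit for every policy and parameter. The loss is a factor $1+\epsilon$ and an additive term, whose order $dM\log T$ is optimal for finite memory. Three limitations remain. Our guarantees hold in expectation, and rare long excursions prevent a direct high-probability version. We have not shown that the dependence on $\epsilon$ is optimal. Finally, the factor $1+\epsilon$ requires Gaussian noise of known variance, and we do not know whether the factor $\log^3T$ in Theorem 5 can be made constant.

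## Appendix A. Related Works

**Memory and known dynamics.** The closest work is Liu and Jia (2026). Hosseini et al. (2026) obtain a similar additive bound under sliding-window constraints, also by rarely updated optimism. The use of cycles as arms appears in work on deterministic MDPs (Ortner 2010, Dekel and Hazan 2013) and in Clerici et al. (2023). The steady-state bandit is an instance of linear partial monitoring (Kirschner et al. 2020). These papers bound the regret of particular algorithms. Our results compare all achievable regret functions of two problems.

**Rare switching and black-box reductions.** Algorithms with few switches or batches have been designed for several specific objectives (Agrawal et al. 1988, Abbasi-Yadkori et al. 2011, Ruan et al. 2021, Karbasi et al. 2021). The closest black-box method is that of Joulani et al. (2013), who handle delayed feedback by feeding an arbitrary finite-armed algorithm from one reward queue per arm. The bank replaces all of these queues by one statistic. Theorem 2 uses the determinant trigger of Abbasi-Yadkori et al. (2011).

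**Tools.** Hansen and Torgersen (1974) compared linear normal experiments through their information matrices. Cohen et al. (2016) showed that online sampling gives a spectral approximation with $O(\epsilon^{-2}d)$ rows, up to a logarithm. Their work motivates Lemma 4, where the sampled objects are unweighted paths rather than reweighted rows. The first identity in Lemma 3 is a form of the recurrence formula of Kac (1947). Lemma 7 draws on Bernoulli factories (Keane and O'Brien 1994) and on approximation by signed kernels (Lou et al. 2024). Proposition 1 combines the hitting-time argument of Liu and Jia (2026) with a hidden logistic arm, as in Dong et al. (2019).

## Appendix B. Detailed Proofs

Auxiliary notation is local to each proof. Lemmas 5–7 are in Appendix C.

**Proof of Lemma 1.** The $n$ windows involve $n+M$ consecutive actions. Repeating these actions gives a cycle with the same $n$ windows and $M$ others. The sum of $g-r$ over the cycle is nonnegative, and each extra window contributes at most $\Delta$. This proves the first claim, and hence $\mathrm{OPT}_T\le Tg+M\Delta$.

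Conversely, play a cycle with window distribution $\nu$ from a uniform phase. From round $M+1$ on, the windows are those of the cycle. The expected reward is therefore at least $T\nu(r)-M\Delta$. Take the supremum over cycles. ∎

**Proof of Lemma 2.** We use induction on the number of operations. The coins and earlier outputs determine $B$ and the next operation. A deposit adds an independent $N(X\theta,\sigma^2X)$ vector, which preserves the claim.

For a withdrawal, $(z,b)$ is jointly Gaussian, and (1) gives
$$
\mathbb Ez=X\theta,\qquad \mathrm{Cov}(z)=\sigma^2X,\qquad \mathrm{Cov}(z,b)=\sigma^2X .
$$
Thus $b-z$ is independent of $z$ and has law $N((B-X)\theta,\sigma^2(B-X))$. The claim is preserved after we also condition on $z$. ∎

**Proof of Lemma 3.** The sequence $(W_i)$ is stationary with marginal $\nu_k$. Write $q_i=q(W_i)$ and $\ell_i=\ell(W_i)$. The features are nonzero and the support of $\nu_k$ is finite, so the $q_i$ are bounded away from zero. Shifting the $i$th term by $i$ gives
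$$
\frac{\mathbb EZ_f}{1+\epsilon}
=\sum_{i\ge0}\mathbb E\Big[q_0\prod_{j=1}^i(1-q_j)\,f(W_i)\Big]
=\mathbb E\Big[f(W_0)\sum_{i\ge0}q_{-i}\prod_{j=0}^{i-1}(1-q_{-j})\Big].
$$
The inner sum telescopes to one, which proves the first claim.

On an excursion, $Z_\ell^2=\sum_{i<\tau}\ell_i\big(\ell_i+2\sum_{i<j<\tau}\ell_j\big)$. Given the windows and the event $\tau>i$,
$$
\mathbb E\sum_{i<j<\tau}\ell_j\le\eta\sum_{j>i}q_j\,\mathbb P(\tau\ge j\mid\tau>i)=\eta\sum_{j>i}\mathbb P(\tau=j\mid\tau>i)=\eta .
$$
Since $\ell_i\le\eta$, the second claim follows. ∎

**Proof of Lemma 4.** At Step 3, put $\lambda=\nu_k(\ell)=\mathrm{tr}(B^{-1}\Sigma_{\nu_k})$. Step 2 ensures $\lambda\le\eta/2$, and an excursion only increases $B$. By Lemma 5(ii), the withdrawal is feasible and leaves at least half of the matrix.

In particular, $B\succeq2^{-T}B_0$ during the first $T$ iterations. By (2) and Lemma 5(i), $n$ consecutive top-ups multiply $\det B$ by at least $(1+\eta/2)^n$ and at most $(1+2^{T+2}n)^d$. So each top-up loop has bounded length, and $K<\infty$.

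A top-up raises $\log\det B$ by at least $\log(1+\epsilon/14)\ge\epsilon^2/28$. By Lemma 5(i)–(ii), Steps 4 and 5 together change it by at least
$$
\log(1+Z_\ell)+\log(1-\lambda)\ge Z_\ell-\tfrac12Z_\ell^2-\lambda-\lambda^2 .
$$
By Lemma 3, the conditional expectation of this quantity is at least
$$
(1+\epsilon)\lambda\big(1-\tfrac32\eta\big)-\lambda\big(1+\tfrac12\eta\big)\ge\lambda\big(\epsilon-\tfrac72\eta\big)=\tfrac12\epsilon\lambda .
$$
The excursion has probability $(1+\epsilon)\lambda/\eta\le14\lambda/\epsilon$. So the expected gain is at least $\epsilon^2/28$ times that probability.

Lemma 3 with $f=1$ shows that the expected number of deposits after initialization is at most $K+2T$. Summing the gains, and using (2), Lemma 5(i) and Jensen's inequality, we get
$$
\frac{\epsilon^2}{28}K\le\mathbb E\log\frac{\det B}{\det B_0}\le d\log(1+8T+4K).
$$
Lemma 5(iv) gives the claim. ∎

**Proof of Theorem 1.** If $28\epsilon^{-2}d>T$, the trivial bound $T\Delta$ suffices. Otherwise Lemma 4 gives $K\le56\epsilon^{-2}d\log(17T)$.

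Let $N$ be the number of real rounds used by the initialization and the first $T$ iterations, allowing the algorithm to run past round $T$. The quantity $\iota^\top B\iota$ equals the number of deposits minus the number of withdrawals. It is positive, so $N\ge T$. Apply Lemma 1 to $\mathrm{OPT}_T$ and to rounds $T+1,\dots,N$ to obtain
$$
\mathrm{Reg}_T(\pi,\theta)\le2M\Delta+\mathbb E\sum_{t=1}^N\big(g-r(w_t)\big).
$$
By Lemma 3 with $f=g-r$, the excursion windows contribute $(1+\epsilon)\,\mathbb E\sum_{k\le T}(g-\nu_k(r))$. By Lemma 2, this equals $(1+\epsilon)\overline{\mathrm{Reg}}_T(\bar\pi,\theta)$. Each trip has at most $M+1$ other rounds, each contributing at most $\Delta$. Hence
$$
\mathrm{Reg}_T(\pi,\theta)\le(1+\epsilon)\overline{\mathrm{Reg}}_T(\bar\pi,\theta)+(K+d+2)(M+1)\Delta .\qquad\blacksquare
$$

**Proof of Corollary 1.** Take $M=0$ and $\phi(a)=a$, and regard each requested action as a point mass. Every trip then repeats one action. The expected number of changes in $T$ rounds is at most $\min\{T,K+d\}$. Apply Lemma 4 and Theorem 1. ∎

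**Proof of Corollary 2.** Gopalan (2026, Theorem 1) considers a compact convex action set in the unit ball, with $\|\theta\|_2\le1$ and $\sigma$-sub-Gaussian noise. His algorithm plays the output of one linear optimization call per round, uses $O(d^2)$ further operations per round, and has expected regret at most $C(1+\sigma)d\sqrt T$.

For finite $\mathcal A$, every cycle decomposes into simple cycles of the graph of memory states. Hence $\{\bar\phi_\nu\}$ is a polytope, and the planner optimizes over it. By adding Gaussian noise, we may assume $\sigma\ge RS$. After rescaling, Remark 1 gives a steady-state policy with regret $O(\sigma d\sqrt T)$.

Run Algorithm 1 with $\epsilon=1$ and features $(\phi,R)$. To avoid searching for $w^1,\dots,w^d$, initialize with $B=\lambda I$ and $b\sim N(0,\sigma^2\lambda I)$, where $\lambda=R^2/T^2$. By Pinsker's inequality, this law is within total variation $1/(2T)$ of $N(B\theta,\sigma^2B)$. The substitution therefore changes regret by at most $\Delta$.

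The bound $4d$ in (2) becomes $2T^2$, which affects only the argument of the logarithm in Lemma 4. Initially $\iota^\top B\iota=T^{-2}<1$, so $N\ge T$ still holds. The proof of Theorem 1 now applies. Each iteration inspects only the windows of the returned cycle. ∎

**Proof of Theorem 2.** The policy $\bar\pi$ deposits all of its observations in a bank. It first plays, for each $i\le d$, the cycle that repeats $w^i$ for $2(M+1)$ rounds. These deposits total at least $2V_0$, where $V_0=B_0$.

It then simulates $\pi$. Let $w_t$ be the simulated windows, let $V_t=V_0+\sum_{i\le t}\phi(w_i)\phi(w_i)^\top$, and set $\tau=0$. After $\pi$ chooses $a_t$, do the following.

1. If $\det V_t\ge(1+\epsilon)\det V_\tau$ or $t=T$, make a *purchase*. Play the cycle that repeats $(a_{\tau+1-M},\dots,a_t)$ for $\lceil(1+\epsilon)(t-\tau+M)\rceil$ rounds, and then set $\tau=t$.
2. Withdraw $\phi(w_t)\phi(w_t)^\top$ with output $z$, and give $\pi$ the reward $\iota^\top z$.

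The purchased cycle contains every window since the previous purchase. So the total deposit is always at least $(1+\epsilon)V_\tau$. At Step 2, Lemma 5(iii) gives $V_t\preceq(1+\epsilon)V_\tau$. The total withdrawn after this step is $V_t-V_0$, so the balance stays at least $V_0\succ0$. By Lemma 2, the simulation of $\pi$ is exact.

By (2) and Lemma 5(i), the number of purchases is at most
$$
K'=1+\frac{d\log(1+4T)}{\log(1+\epsilon)}.
$$
The purchase covering rounds $\tau+1,\dots,t$ incurs steady-state regret at most
$$
(1+\epsilon)\Big(\sum_{i=\tau+1}^t\big(g-r(w_i)\big)+M\Delta\Big)+\Delta .
$$
The purchases last at least $T$ rounds in total. Every round has nonnegative regret, so truncating at round $T$ can only lower the total. Summing and using Lemma 1,
$$
\overline{\mathrm{Reg}}_T(\bar\pi,\theta)\le(1+\epsilon)\big(\mathrm{Reg}_T(\pi,\theta)+M\Delta\big)+K'(2M+1)\Delta+2d(M+1)\Delta .\qquad\blacksquare
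$$

**Proof of Corollary 3.** Neither conversion depends on $\theta$. Take the supremum over $\Theta$, or the average over the prior, and then the infimum over policies. If $\bar R$ is the steady-state value, the two values differ by at most $\epsilon\bar R+C\epsilon^{-2}\Xi$. Choose $\epsilon=\min\{1,(\Xi/\bar R)^{1/3}\}$. ∎

**Proof of Theorem 3.** Set
$$
Q=\lceil10^8F^2\rceil,\quad \lambda=\lceil\log4Q\rceil,\quad K=\Big\lfloor\frac{d-1}2\Big\rfloor,\quad J=\Big\lfloor\frac{\log T}{4\log Q}\Big\rfloor,\quad G=KMJ,
$$
$$
n_j=Q^jG^2,\qquad \beta_j=G/n_j,\qquad \delta_j^2=K/(10n_{j-1}).
$$
For large $T$, we have $K\ge\max\{\log T,240\}$, $J\ge1$ and $n_J\le T$. We show that $\overline{\mathrm{Reg}}^\star_T\le G/(80F)$ and $\mathrm{Reg}^\star_T\ge G/40$. This suffices because $G\ge dM\log T/(C\log2F)$.

*The instance.* The actions are standard basis vectors $e_0,\dots,e_{2K}$. Loop $0$ is the cycle that repeats $e_0$. For $1\le i\le K$, loop $i$ alternates between $e_{2i-1}$ and $e_{2i}$. The window of loop $0$ has feature $e_{K+1}+e_0$. The two windows of loop $i$ have features $e_{K+1}+e_i$ and $e_{K+1}-e_i$. All other windows have feature zero.

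In each memory state, at most one action $a$ has a nonzero feature $\phi$. So these features come from a memory map with $A(s)=a\phi^\top$ or $A(s)=0$. The set $\Theta$ consists of
$$
\theta^0=e_{K+1}-\beta_0e_0,\qquad \theta^{j,i}=e_{K+1}+\beta_je_0+\delta_je_i\quad(1\le j\le J,\ 1\le i\le K).
$$
All mean rewards lie in $[0,2]$.

Call a maximal stretch of loop windows a *run*. A pair of adjacent actions that breaks a loop stays in the window for $M$ rounds. Hence runs are separated by at least $M$ windows of reward zero. On a run of a loop $i\ge1$ the signs alternate, so its total reward is at most its length plus one. It follows that $g=1$ under $\theta^0$, and $g=1+\beta_j$ under $\theta^{j,i}$.

*A good steady-state policy.* Playing loop $i\ge1$ reveals an $N(\theta_i,1)$ variable. At each level $j=1,2,\dots$, test loops $1,\dots,K$ in turn. A test plays its loop in batches of $8\lambda/\delta_j^2=80\lambda n_{j-1}/K$ rounds. It is abandoned if its running average is below $\delta_j/2$ at the end of a batch. If a test survives $K$ batches, the policy switches to loop $0$ forever.

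After $n$ batches, a deviation of $\delta_j/2$ in a given direction has probability at most $e^{-n\lambda}$. A test with $\theta_i=0$ therefore uses at most two batches in expectation, and survives with probability at most $e^{-K\lambda}$. Under $\theta^0$, the regret is at most $T^2e^{-K\lambda}\le1/T\le G/(80F)$.

Under $\theta^{j,i}$, any level $l$ that is reached takes at most $3K$ batches, or $240\lambda n_{l-1}$ rounds, in expectation. Each level $l\ge j$ fails to end the search with conditional probability at most $2e^{-\lambda}\le1/(2Q)$. The expected search time is thus at most
$$
240\lambda\Big(\sum_{l\le j}n_{l-1}+\sum_{l\ge1}2^{-l}n_{j-1}\Big)\le720\lambda n_{j-1}.
$$
Each search round costs $\beta_j$. Since $\lambda\le\sqrt Q/10$, the regret is at most $720\lambda G/Q\le G/(80F)$.

*Every LBM policy is worse.* Suppose a policy has regret at most $G/40$ on all of $\Theta$. By Lemma 1 and $G\ge240M$, it satisfies $1+\mathbb E\sum_t(g-r(w_t))\le G/20$. Let $N_i(n)$ count the windows of loop $i$ among the first $n$ rounds.

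Under $\theta^0$, the sum of $g-r$ is at least $\beta_0N_0(T)+M(\#\text{runs}-1)_+$. Therefore
$$
\mathbb E_0N_0(T)\le G^2/20,\qquad \mathbb E_0\,\#\text{runs}\le1+KJ/20 .
\tag{3}
$$
Under $\theta^{j,i}$, the sum is at least $\beta_j(T-N_0(T))-1$, because every run but the first follows a window of reward zero. Markov's inequality gives
$$
\mathbb P_{j,i}\big(N_0(n_j)\le n_j/2\big)\le1/10 .
\tag{4}
$$

Let $E_{j,i}$ be the event that $N_0(n_j)\le n_j/2$ and loop $i$ is not visited during $(n_{j-1},n_j]$. At most $\#\text{runs}+J-1$ pairs $(j,i)$ have such a visit. By (3), the average of $\mathbb P_0(E_{j,i})$ over $(j,i)$ is at least $1-\frac1{20}-\frac1K-\frac1{10}\ge0.8$.

Stop the history at round $n_j$. Stop it earlier if the policy selects a window of loop $i$ after round $n_{j-1}$, just before that reward is seen. The stopped history determines $E_{j,i}$. By the chain rule, its KL divergence from $\theta^0$ to $\theta^{j,i}$ is at most
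$$
\tfrac12\delta_j^2\,\mathbb E_0N_i(n_{j-1})+\tfrac12(2\beta_0)^2\,\mathbb E_0N_0(T).
$$
By (3), this averages to at most $0.05+0.1$. By the inequalities of Pinsker and Jensen, the average of $\mathbb P_{j,i}(E_{j,i})$ is at least $0.8-\sqrt{0.075}>0.5$. This contradicts (4). ∎

**Proof of Theorem 4.** The average-reward optimality equation for a finite communicating MDP (Puterman 1994, Chapters 8–9) provides a function $h$ such that
$$
c(w):=g-r(w)+h(s)-\sum_{s'}P(s'\mid w)h(s')\ge0,\qquad w=(s,a),
$$
with equality for some action in each state. Summing $c$ along a fastest route between two states shows that $h$ has range at most $D\Delta$. Hence $c\le(D+1)\Delta$, and a fastest route has expected total cost $c$ at most $2D\Delta$. Telescoping also gives
$$
\nu(c)=g-\nu(r),\qquad\Big|\mathrm{Reg}_T(\pi,\theta)-\mathbb E\sum_{t\le T}c(w_t)\Big|\le2D\Delta .
\tag{5}
$$

*Part (a).* Run Algorithm 1, beginning each trip with a fastest route to its first state. Let $(W_i)$ be the stationary Markov chain with marginal $\nu_k$ and action rule $\nu_k(a\mid s)$. During an excursion the environment generates this chain, and index $i$ is marked before the action of $W_i$ is played.

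The transition randomness counts as coins, so Lemmas 2–4 hold with the same proofs. As before, $N\ge T$. Since $c\ge0$, (5) gives
$$
\mathrm{Reg}_T\le2D\Delta+\mathbb E\sum_{t\le N}c(w_t)\le2D\Delta+(1+\epsilon)\overline{\mathrm{Reg}}_T+(K+d)(3D+1)\Delta .
$$
We conclude as in Theorem 1.

*Part (b): construction.* Rescale so that $\sigma=1$. Put $\alpha=\epsilon/10$, $L=\log(11T^3)$ and $\eta=\alpha^3/(32L^2)$. We may assume $d(D+1)/\eta\le T$, since otherwise the bound $T\Delta$ suffices.

Suppose a procedure starts and ends at the same state and has finite expected duration. Its expected visit counts satisfy flow balance, so normalizing them gives a steady state. Playing $w$ and returning by a fastest route thus gives a steady state $\nu_w$ with $\nu_w(w)\ge1/(D+1)$.

By Kiefer and Wolfowitz (1960), some distribution $\rho$ on windows has $\phi(w)^\top\rho(\phi\phi^\top)^{-1}\phi(w)\le d$ for all $w$. Put $V_0=(d/\eta)\rho(\phi\phi^\top)$, so that $\phi^\top V_0^{-1}\phi\le\eta$ everywhere.

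The policy $\bar\pi$ deposits all of its observations. It first plays $\sum_w\rho(w)\nu_w$ for $\lceil2d(D+1)/\eta\rceil$ rounds. It then withdraws $\alpha V_0$ and stores the output in a vector $v$. The remaining balance is at least $V_0$.

Next it simulates $\pi$, drawing transitions from $P$. At a simulated window with feature $\phi$, it makes two withdrawals. The first, of $\phi\phi^\top$, supplies the reward for $\pi$. The second, of $\alpha\phi\phi^\top$, is added to $v$. After $t$ simulated rounds, let $V_t=V_0+\sum_{i\le t}\phi(w_i)\phi(w_i)^\top$ and $\hat\theta_t=(\alpha V_t)^{-1}v$. The policy $\pi$ never sees $v$, so Lemma 2 gives
$$
\hat\theta_t\sim N\big(\theta,(\alpha V_t)^{-1}\big)\quad\text{given the simulated history.}
\tag{6}
$$

The simulation proceeds in episodes. An episode that starts after simulated round $t$ has four steps.

1. While some $w$ has $\phi(w)^\top B^{-1}\phi(w)>\eta$, play $\nu_w$ for $D+1$ rounds. Call each repetition a top-up.
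2. Freeze the current $B$ and $V_t$. Let $\Lambda$ and $\Lambda'$ be the running sums of $\phi^\top B^{-1}\phi$ and $\phi^\top V_t^{-1}\phi$ over the episode. The episode will end when $\Lambda+\Lambda'\ge\eta$, or at simulated round $T$. In particular, $\Lambda,\Lambda'\le2\eta$.
3. Let $\mu$ be the expected visit counts of the episode if the parameter were $\hat\theta_t$, followed by a fastest return to the starting state. Let $|\mu|$ be their total. Play $\mu/|\mu|$ for $\lceil e^{5\alpha}|\mu|\rceil$ rounds.
4. Simulate the episode.

The withdrawals of one episode have total leverage $(1+\alpha)\Lambda\le4\eta$. So they are feasible and leave at least half of the matrix. As in Lemma 4, the top-up loops have bounded length. Since $\iota^\top B\iota>0$ at the end, $\bar\pi$ plays at least $T$ rounds.

*Part (b): number of episodes.* Condition on the past coins and withdrawal outputs at Step 2. Let $E$ and $\hat E$ denote expectations over the episode under $\theta$ and $\hat\theta_t$. By (6) and Lemma 6, there are variables $\delta_t\ge0$ with $\sum_{t<T}\mathbb E\delta_t\le1/T$ such that every $[0,1]$-valued function $f$ of the episode satisfies
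$$
\hat Ef\le e^\alpha Ef+\delta_t,\qquad Ef\le e^\alpha\hat Ef+\delta_t .
\tag{7}
$$
The lemma holds for all $f$ simultaneously, so the dependence of the episode on $B$ causes no difficulty.

Step 3 raises $\log\det B$ by at least
$$
\log(1+e^{5\alpha}\hat E\Lambda)\ge e^{4\alpha}\hat E\Lambda\ge e^{3\alpha}(E\Lambda-\delta_t).
$$
Step 4 lowers it by at most $-\log(1-(1+\alpha)\Lambda)\le e^{2\alpha}\Lambda$. The expected net gain is therefore at least $\alpha E\Lambda-2\delta_t$. Each top-up gains at least $\eta/2$.

Let $K$ be the expected number of top-ups. Step 3 lasts at most $5T$ rounds, and a top-up lasts at most $T$ rounds. Lemma 5(i) and Jensen's inequality give
$$
\tfrac\eta2K+\alpha\,\mathbb E\sum\Lambda\le3d\log(1+5T^2+TK),
$$
where the sum is over episodes. By Lemma 5(iv), $K\le Cd\eta^{-1}\log T$. Substituting this back gives $\mathbb E\sum\Lambda\le Cd\alpha^{-1}\log T$.

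We also have $\sum\Lambda'\le2\log(\det V_T/\det V_0)\le2d\log(1+T)$. Every episode but the last has $\Lambda+\Lambda'\ge\eta$. So the expected number of episodes is at most $Cd(\alpha\eta)^{-1}\log T\le C\epsilon^{-4}d\log^3T$.

*Part (b): regret.* Let $\Gamma\le T(D+1)\Delta$ be the sum of $c$ over an episode. By (5) and (7), Step 3 incurs regret at most
$$
e^{5\alpha}\big(\hat E\Gamma+2D\Delta\big)+\Delta\le e^{6\alpha}E\Gamma+(2T\delta_t+4)(D+1)\Delta .
$$
By (5), $\mathbb E\sum\Gamma\le\mathrm{Reg}_T(\pi,\theta)+2D\Delta$. Moreover, $e^{6\alpha}\le1+\epsilon$. The initialization and the top-ups cost at most $C(d/\eta+K)(D+1)\Delta$. Adding these bounds proves part (b). ∎

**Proof of Theorem 5.** Put $L=\lceil2\log T\rceil$ and $n=1+512L^3$. Run Algorithm 1 with $\epsilon=1$, but make every trip $n$ times in succession. For each position in the trip, combine its $n$ rewards by Lemma 7 and deposit the output once.

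First suppose the outputs were exactly independent $N(r(w),\sigma^2)$ variables. The proof of Theorem 1 then applies with the cost of each trip multiplied by $n$. The regret is at most
$$
2M\Delta+n\big(2\,\overline{\mathrm{Reg}}_T+(K+d)(M+1)\Delta\big).
$$

The windows of a trip are fixed before it starts. By Lemma 7, we can therefore couple the actual and ideal runs one trip at a time. The trips completed by round $T$ have at most $T/n$ positions in total. So the first $T$ actions of the two runs differ with probability at most $4Te^{-L}\le4/T$. This changes regret by at most $4\Delta$. ∎

**Proof of Proposition 1.** Let $\omega_j=2\pi j/N$. The actions are $a^0=(0,0,1)/\sqrt2$ and $a^j=(\cos\omega_j,\sin\omega_j,1)/\sqrt2$ for $1\le j\le N$. The initial memory consists of copies of $a^0$.

Set $\psi(s)=a^j$ if $s$ consists of $M$ copies of $a^j$, and $\psi(s)=a^0$ otherwise. The map $A(s)^\top=\sqrt2\,\psi(s)e_3^\top$ gives $\phi(s,a)=\psi(s)$. Rewards are Bernoulli with log-odds $\phi^\top\theta$, and the parameters are
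$$
\theta^i=\Lambda\big(\cos\omega_i,\ \sin\omega_i,\ -\cos(\pi/N)\big),\qquad 1\le i\le N.
$$
The log-odds are positive if $\psi(s)=a^i$ and negative otherwise. As $\Lambda\to\infty$, the reward becomes the indicator of that event. Regrets converge uniformly over policies, so it suffices to treat the limit and then fix a large $\Lambda$.

A learner that samples constant windows can try each once and then commit, with regret at most $N-1$.

With memory, $\mathrm{OPT}_T=T-M$. Consider the trajectory on which all observed rewards are zero. The $k$th distinct state with $\psi(s)\ne a^0$ is reached no earlier than round $kM+1$. Under $\theta^i$, the policy follows this trajectory until $\psi(s)=a^i$. Averaging over $i$ gives regret at least $\frac1N\sum_{k=1}^N(k-1)M=(N-1)M/2$. ∎

## Appendix C. Technical Lemmas

**Lemma 5 (Determinants).** *Let $B\succ0$, $X\succeq0$ and $x=\mathrm{tr}(B^{-1}X)$.*

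*(i) $1+x\le\det(B+X)/\det B\le(1+x/d)^d$.*

*(ii) If $x<1$, then $B-X\succeq(1-x)B$ and $\det(B-X)\ge(1-x)\det B$.*

*(iii) $B+X\preceq\big(\det(B+X)/\det B\big)B$.*

*(iv) If $a,b,c\ge1$, $0\le K<\infty$ and $K\le a\log(b+cK)$, then $K\le2a\log(b+2ac)$.*

**Proof.** Let $x_i\ge0$ be the eigenvalues of $B^{-1/2}XB^{-1/2}$. They sum to $x$. Part (i) follows by expanding $\prod(1+x_i)$ and from the arithmetic–geometric mean inequality. Part (ii) follows from $x_i\le x$ and $\prod(1-x_i)\ge1-x$. Part (iii) follows from $1+x_j\le\prod_i(1+x_i)$.

For (iv), note that $b+cK\le(b+2ac)(1+K/(2a))$. Hence $K\le a\log(b+2ac)+K/2$. ∎

**Lemma 6 (Plug-in episodes).** *In the setting of Section 5.1 with $\sigma=1$, let $0<\alpha\le1/10$, $L\ge1$ and $\eta=\alpha^3/(32L^2)$. Suppose $\phi(w)^\top V^{-1}\phi(w)\le\eta$ for all $w$. Fix a policy and a history. Let $P_\vartheta$ be the law of the continuation under parameter $\vartheta$, stopped at round $T$ or once the sum of $\phi^\top V^{-1}\phi$ reaches $\eta$.*

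*If $\hat\theta\sim N(\theta,(\alpha V)^{-1})$, then there is $\delta=\delta(\hat\theta)$ with $\mathbb E\delta\le11Te^{-L}$ such that every $[0,1]$-valued $f$ satisfies*
$$
P_{\hat\theta}f\le e^\alpha P_\theta f+\delta,\qquad P_\theta f\le e^\alpha P_{\hat\theta}f+\delta .
$$

**Proof.** Call $w$ bad if $\big(\phi(w)^\top(\hat\theta-\theta)\big)^2>(2L/\alpha)\,\phi(w)^\top V^{-1}\phi(w)$. Each $w$ is bad with probability at most $2e^{-L}$. Let $p$ be the $P_\theta$-probability of visiting a bad window. Since $P_\theta$ does not depend on $\hat\theta$, Fubini's theorem gives $\mathbb Ep\le2Te^{-L}$.

Let $P'$ be the law under which the mean reward is $\phi^\top\theta$ at bad windows and $\phi^\top\hat\theta$ elsewhere. Along any path, the squared differences between the means under $P'$ and $P_\theta$ sum to at most $v=4L\eta/\alpha=\alpha^2/(8L)$.

Under either law, the log-likelihood ratio in its favor is at most $v/2$ plus a martingale with conditionally Gaussian increments and total variance at most $v$. It therefore exceeds $\alpha$ with probability at most $\exp(-\alpha^2/(8v))=e^{-L}$. Thus $P'f\le e^\alpha P_\theta f+e^{-L}$, and the same holds with the two laws exchanged.

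Finally, $P'$ and $P_{\hat\theta}$ agree until a bad window is visited. Their total variation distance is at most $e^\alpha p+e^{-L}\le2p+e^{-L}$. The choice $\delta=4p+3e^{-L}$ proves the lemma. ∎

**Lemma 7 (Making noise Gaussian).** *Let $L\ge1$ be an integer and $n=1+512L^3$. Suppose $k$ fixed means $\mu_1,\dots,\mu_k$ are each observed once in each of $n$ passes, with centered, conditionally $\sigma$-sub-Gaussian noise. There is a randomized procedure, using only the observations, $\sigma$ and $L$, whose output is within total variation $4kne^{-L}$ of $\bigotimes_iN(\mu_i,\sigma^2)$.*

**Proof.** Put $c=2\sigma\sqrt{2L}$ and $s=8\sqrt L$.

*Reduction to independent signs.* Let $m_i$ be the first observation of $\mu_i$, and put $z_i=(\mu_i-m_i)/c$. With probability at least $1-2ke^{-L}$, all $|z_i|\le1/2$. Condition on such a first pass.

Convert each later observation $y=\mu_i+\xi$ into a random sign whose mean is $(y-m_i)/c$, clipped to $[-1,1]$. Given the past, the mean of this sign differs from $z_i$ by at most
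$$
\mathbb E\big(|\xi|/c-\tfrac12\big)_+\le\int_{1/2}^\infty2e^{-4Lx^2}dx\le e^{-L}.
$$
By sequential coupling, we may treat all signs as independent with means exactly $z_i$. This costs at most $k(n-1)e^{-L}$ in total variation.

*From signs to a Gaussian.* Take independent signs $\chi_1,\dots,\chi_L$ with mean $z$, where $|z|\le1/2$. Let $\varphi$ be the standard normal density, and let $H_j$ be the Hermite polynomials defined by $e^{ut-t^2/2}=\sum_jH_j(u)t^j/j!$. Define
$$
p(u)=\sum_{j=0}^L\frac{H_j(u)}{j!\,s^j}\,\chi_1\cdots\chi_j .
$$
Comparing coefficients in the generating function gives $|p(u)-1|\le e^{|u|/s+1/(2s^2)}-1$. Hence $p>0$ on $I=[-s/4,s/4]$. Moreover, $\int\varphi p=1$, and
$$
\int_{I^c}\varphi|p|\le2e^{1/s^2}\,\mathbb P\big(N(0,1)>s/4-1/s\big)\le2e^{-L}.
$$
Sample $U$ from the density proportional to $\varphi p\,\mathbf 1_I$. This density is within $4e^{-L}$ of $\varphi p$ in $L^1$.

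Averaging over the signs replaces $\chi_1\cdots\chi_j$ by $z^j$. We have $\varphi(u-z/s)=\varphi(u)\sum_jH_j(u)(z/s)^j/j!$ and $\int\varphi|H_j|\le\sqrt{j!}$. Therefore
$$
\big\|\varphi\,\mathbb Ep-\varphi(\cdot-z/s)\big\|_1\le\sum_{j>L}16^{-j}\le e^{-L}.
$$
So $U$ is within total variation $3e^{-L}$ of $N(z/s,1)$. For $z=z_i$, it follows that $m_i+csU$ is equally close to $N(\mu_i,512L^2\sigma^2)$.

For each $i$, average $512L^2$ such outputs built from disjoint signs. The target law is now $N(\mu_i,\sigma^2)$, independently over $i$, and it does not depend on the first pass. The total error is at most $k\big(2+(n-1)+1536L^2\big)e^{-L}\le4kne^{-L}$. ∎
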